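\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\rea{\mathbb{R}}
\def\eps{\varepsilon}
\def\calt{{\cal T}}
\def\spn{\operatorname{span}}
\def\cond{\operatorname{cond}}

\title{Distributed Observers for Linear Systems with Minimal Convergence Time and Near-Optimal Gain from Bounded Measurement Noise: A Regressor Selection Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic distributed observer is proposed for linear, possibly time-varying, systems without process disturbances. The agents know the system matrix, share a clock, and exchange real numbers over an arbitrary, unknown, time-varying directed network with delays. The observer is compared with all observers that use the same measurement and communication instants. Without noise, each agent is exact whenever any of them can be. With bounded measurement noise, its worst-case error is at all times within a factor $1+\eps$ of the best. For a fixed state dimension $n$, a message carries $O((L\log^2L/\eps)^{(n-1)/2})$ measurements, where $L$ is logarithmic in a condition number of the regressors available to the sender. The number of agents does not appear in this bound. Among deterministic anonymous observers that forward raw measurements, chosen without looking at their values, the exponent of $\eps$ is optimal, and for $n\ge3$ no fixed message size guarantees any constant factor.
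\end{abstract}

\section{Introduction}
\label{sec1}

In distributed state estimation (DSE), a group of agents, each measuring part of the state of a system, must recover the whole state by exchanging messages over a directed network. For linear time-invariant (LTI) systems and fixed graphs, asymptotic reconstruction is well understood \cite{MITSUN,PARMAR}. Ortega, Nu\~no and Bobtsov \cite{ONB} proposed an observer with {\em finite convergence time} (FCT). It is a generalized parameter estimation-based observer (GPEBO) \cite{PEBO,GPEBO}, and it applies to stable, jointly observable LTI systems whose graph has a Hamiltonian walk. One of its aims is to avoid high-gain injection, which amplifies noise.

This raises two quantitative questions: how early can an agent know the state, and how small can its sensitivity to noise be? Both optima are attained if every agent forwards everything it has heard, but then the messages grow with the network. Our main result, Proposition \ref{pro1}, shows that this growth is unnecessary. For a disturbance-free linear system with a known model and a common clock, it improves on \cite{ONB} in three ways.
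\begin{enumerate}[{\bf R1.}]
\item {\em Minimal time.} Without noise, an agent is exact at every instant at which some observer using the same measurement and communication instants is exact for all initial states. The system may be unstable and linear time-varying (LTV), and the network and its delays are arbitrary.
\item {\em Near-optimal gain.} With bounded measurement noise, the worst-case error of every agent, at every time and in every linear function of the state, is at most $1+\eps$ times the smallest one that such observers can achieve.
\item {\em No dependence on the network size.} The agents need no identifiers and no knowledge of the graph or of the other sensors. The bound on the message size involves only the state dimension, $\eps$, and the logarithm of a condition number.
\end{enumerate}
Property {\bf R1} alone is easy to obtain, see {\bf D1} in Section \ref{sec5}. The contribution lies in achieving {\bf R2} and {\bf R3} with it. In Proposition \ref{pro3} we also prove lower bounds for deterministic anonymous observers that, like ours, forward raw measurements selected independently of their values. In this class the dependence on $\eps$ is optimal, and from dimension three on the condition number cannot be dropped from the bound.

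The closest earlier designs compare with ours as follows.
\begin{enumerate}[{\bf C1.}]
\item The observer of \cite{ONB} uses the canonical form of \cite{MITSUN}, which is computed from all the output matrices, and for this reason the LTV case is left open there. Each substate is assigned to one sensor, so the noise gain can exceed the optimum by an arbitrary factor, see Section \ref{sec6}.
\item Ge {\em et al.} \cite{GEetal} obtain fixed-time convergence and error bounds under bounded noise for LTI systems on a fixed graph, under the weakest possible graph condition. Their data flow is designed off-line from the graph and all the sensors, and a bound on the delays must be known.
\item Mitra {\em et al.} \cite{MITetal} obtain FCT for discrete-time LTI systems on jointly strongly connected graphs, again through the canonical form. The observers of \cite{SILetal,LIetal} obtain FCT with homogeneous nonlinear corrections.
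\item Diffusion-based parameter estimation over switching digraphs is studied in \cite{MATetal}. The LTV filter of \cite{PERetal} approaches the centralized Kalman--Bucy filter, on a fixed undirected graph of known size, as time and the consensus gain tend to infinity.
\end{enumerate}
To our knowledge, none of these designs is known to have property {\bf R2}. On the other hand, their messages are much shorter than our bound, whose constant grows very fast with the state dimension. Our result identifies what is achievable, and we do not claim that the construction is practical for systems of high order.

Geometrically, an agent has to store an {\em $\eps$-kernel} \cite{AHV} of the regressors, that is, a small subset with nearly the same width in every direction. We use the nearest-point construction of kernels, which goes back to \cite{DUD,BROIVA}. It appears in this form in \cite{CHA}, where kernels of a single data stream are also maintained by dividing the stream into epochs. It is known that kernels can be merged repeatedly without further loss if all the sets are well rounded in one common reference frame \cite{MERGE}. No such frame is known in advance in DSE, where the regressors of one agent need not even span the space. Our technical step is a selection rule that does without it. Exchanging a few selected constraints is also the idea behind constraints consensus \cite{NOTBUL}, which reaches the solution of one optimization problem by repeatedly re-examining the local data.

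Section \ref{sec2} formulates the problem and computes the best possible performance. Section \ref{sec3} develops the selection rule, and Section \ref{sec4} gives the observer and the main result. Lower bounds and extensions are in Section \ref{sec5}, and an example is in Section \ref{sec6}. The longer of the two lower bound proofs is deferred to the Appendix.

\section{Problem Formulation and the GPEBO Parameterization}
\label{sec2}

\subsection{The DSE problem}

Consider the system and the $N$ sensors
\begin{equation}
\label{sys}
\dot x=A(t)x,\qquad y^{(i)}(t)=C_i(t)x(t)+v^{(i)}(t),\quad t\in{\cal M}_i,
\end{equation}
where $x\in\rea^n$, $A$ is piecewise continuous and the $C_i$ are continuous. The set ${\cal M}_i\subset[0,\infty)$ of measurement instants is closed. It may be the whole half-line, a set of sampling instants, or empty. Every entry of every $v^{(i)}(t)$ has absolute value at most $\nu$, where $\nu\ge0$ is unknown.

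\begin{assumption}\label{ass1}\em
Agent $i$ knows $A(\cdot)$, its own $C_i(\cdot)$ and the common time $t$. The instants at which messages are broadcast and received, and their recipients, do not depend on the data. There are finitely many such instants in each bounded interval. A message that is received arrives unaltered and strictly after it was sent.
\end{assumption}

Messages may be lost, duplicated or reordered, and no connectivity is assumed. Real numbers are stored and transmitted exactly.

A measurement taken by agent $j$ at time $t'$ is {\em available} to $j$ from $t'$ on. If it is available to an agent when that agent broadcasts, it is available to each recipient from the moment of reception. By an {\em observer} we mean any rule in which the estimate of agent $i$ at time $t$ is a function of the measurements then available to $i$. The rule may use full knowledge of the sensors and of the network, and messages of unlimited size. We seek one observer with short messages that meets the following objectives for every $i$ and $t$.
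\begin{enumerate}[{\bf O1.}]
\item If $\nu=0$, it is exact whenever some observer is exact for all $x(0)$.
\item If $\nu>0$, its worst-case error is at most $1+\eps$ times that of any observer, for a given $\eps\in(0,1]$.
\end{enumerate}

\subsection{The PEBO approach and the best possible gain}

As in \cite{GPEBO,ONB}, we write $x(t)=\Phi(t)\theta$, where $\theta:=x(0)$ and $\dot\Phi=A(t)\Phi$, $\Phi(0)=I_n$. Each entry $z$ of a measurement $y^{(i)}(t)$ then satisfies
\begin{equation}
\label{lre}
|z-\psi^\top\theta|\le\nu,
\end{equation}
where $\psi^\top$ is the corresponding row of $C_i(t)\Phi(t)$. We call $(\psi,z)$ a {\em sample}, $\psi$ its {\em regressor} and $z$ its {\em value}. Let $S_i(t)$ be the set of regressors of the samples available to agent $i$ at time $t$. It is compact, being a finite union of continuous images of compact sets.

For a compact set $S\subset\rea^n$ define
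$$
h_S(u):=\max_{\psi\in S}|u^\top\psi|,\qquad
\gamma_S(g):=\sup\{g^\top u:\ h_S(u)\le1\},
$$
with $h_\emptyset=0$. The function $h_S$ is a norm on $\spn S$, so $\gamma_S(g)$ is finite if and only if $g\in\spn S$. The {\em condition number} $\kappa(S)$ is the ratio of the largest to the smallest value of $h_S$ on the Euclidean unit sphere of $\spn S$, and $\kappa(S):=1$ if the span is trivial. It is always finite.

The next lemma is the standard two-point bound of worst-case estimation \cite{MILTEM}.

\begin{lemma}\label{lem1}\em
Fix $i$, $t$ and $c\in\rea^n$, and let
$$
\gamma^\star_i(t,c):=\gamma_{S_i(t)}\big(\Phi^\top(t)c\big).
$$
If $\gamma_i^\star(t,c)=\infty$, no observer determines $c^\top x(t)$ at agent $i$ for all $x(0)$, even when $\nu=0$. Otherwise, every observer has a worst-case error of at least $\nu\gamma_i^\star(t,c)$.
\end{lemma}

\begin{proof}
Let $S=S_i(t)$ and $g=\Phi^\top(t)c$, and take $u$ with $h_S(u)\le\nu$. For $\theta=\pm u$, let the noise be $-\psi^\top\theta$ on the available samples and zero on the others. This noise is admissible, and all available values are zero for both signs. Hence the estimate is the same, and one of the two errors is at least $|g^\top u|$. Taking the supremum over $u$ proves the second claim. For the first, choose $u\perp S$ with $g^\top u\neq0$.
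\end{proof}

\section{The Regressor Selection Rule}
\label{sec3}

We construct a rule $P$ that selects a small subset $P(S)$ of a compact set $S\subset\rea^n$. It will be applied at every exchange of messages, so its errors must not build up with the number of exchanges. Set
$$
\lambda:=4\sqrt n,\qquad \Lambda:=(4\lambda^2)^n .
$$
The symbol $c_n$ denotes positive constants that depend only on $n$. Logarithms are in base two, $|\cdot|$ is the Euclidean norm, and $\cond F:=\|F\|\|F^{-1}\|$.

For each nonzero subspace $V\subset\rea^n$ we fix an orthonormal basis that depends only on $V$, for instance by orthonormalizing its reduced echelon basis. We use it to identify $V$ with $\rea^q$, where $q=\dim V$.

\subsection{Frames}

A {\em frame} is a lower triangular $q\times q$ matrix $F$ such that each $F_{kk}$ is an integer power of two and each $F_{kl}$ is an integer multiple of $F_{kk}/n$. For a compact set $S$ spanning $\rea^q$, we say that $F$ is {\em $\mu$-fitting} if
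$$
\mu^{-1}|F^\top u|\le h_S(u)\le\mu|F^\top u|,\qquad\forall u\in\rea^q .
$$

\begin{lemma}\label{lem2}\em
Every compact set spanning $\rea^q$ has at least one $\lambda$-fitting frame and at most $c_n$ $\Lambda$-fitting frames.
\end{lemma}

\begin{proof}
John's theorem \cite{JOH}, applied to the convex hull of $S\cup(-S)$, gives an invertible $W$ with
$$
q^{-1/2}|W^\top u|\le h_S(u)\le|W^\top u|,\qquad\forall u .
$$
Replacing $W$ by the Cholesky factor of $WW^\top$, we may take it lower triangular with positive diagonal. Choose a diagonal $\Sigma$, with entries in $(1/2,1]$, such that the diagonal entries of $W':=W\Sigma$ are powers of two.

We now round as in \cite{BAB}. Let $F=W'(I+\Delta)$ with $\Delta$ strictly lower triangular. Then $F_{kk}=W'_{kk}$ and, for $l<k$,
$$
F_{kl}=W'_{kl}+\sum_{l<j<k}W'_{kj}\Delta_{jl}+W'_{kk}\Delta_{kl}.
$$
Proceeding by increasing $k$, we can choose $|\Delta_{kl}|\le1/(2n)$ so that $F$ is a frame. Since $\|\Delta\|\le1/2$, we have $\frac14|W^\top u|\le|F^\top u|\le\frac32|W^\top u|$, and $F$ is $\lambda$-fitting.

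For the count, fix a $\Lambda$-fitting frame $F^0$ and let $F$ be another one. The lower triangular matrix $E:=(F^0)^{-1}F$ satisfies $\|E\|,\|E^{-1}\|\le\Lambda^2$. Thus each $F_{kk}/F^0_{kk}$ is a power of two in $[\Lambda^{-2},\Lambda^2]$, which leaves at most $c_n$ choices for the diagonal of $F$. For $l<k$, the entries $F_{jl}$ with $j<k$ determine the entries $E_{jl}$ with $j<k$. Once they are fixed,
$$
F_{kl}=\sum_{j<k}F^0_{kj}E_{jl}+F^0_{kk}E_{kl}
$$
lies in a known interval of length $2\Lambda^2F^0_{kk}$, and on a grid of step at least $F^0_{kk}/(n\Lambda^2)$. It therefore takes at most $2n\Lambda^4+1$ values.
\end{proof}

\subsection{Definition of the rule}

The {\em class} of a frame $F$ is the least integer $m\ge1$ such that $\lambda\cond F\le2^{2^m}$. To a frame of class $m$ we assign the accuracy
\begin{equation}
\label{eta}
\eta_F:=\frac{\eps}{10\,n\,m^2\,2^m}.
\end{equation}
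We also fix, once and for all, a finite subset $Q_F$ of the sphere of radius $2\lambda$ in $\rea^q$ such that every point of the sphere is within $\sqrt{\eta_F}$ of $Q_F$. A maximal $\sqrt{\eta_F}$-separated subset has this property and at most $c_n\eta_F^{-(q-1)/2}$ points. For $p\in Q_F$ let
$$
d_{F,p}(S):=\min_{\psi\in S}\ \min\{|p-F^{-1}\psi|,\,|p+F^{-1}\psi|\}.
$$

{\em The rule.} If $\spn S$ is trivial, $P(S):=\emptyset$. Otherwise, work in $\spn S$. For every $\Lambda$-fitting frame $F$ and every $p\in Q_F$, select one $\psi\in S$ that attains $d_{F,p}(S)$, say the lexicographically smallest. The set of selected regressors is $P(S)$.

\begin{lemma}\label{lem3}\em
\begin{enumerate}[(i)]
\item With $L=2+\log\kappa(S)$, the set $P(S)$ has at most $c_n(L\log^2L/\eps)^{(n-1)/2}$ elements.
\item Let $F$ be $\lambda$-fitting for $S$. If a nonempty compact set $R\subset\spn S$ satisfies $d_{F,p}(R)\le d_{F,p}(S)$ for all $p\in Q_F$, then $h_R\ge(1-\eta_F)h_S$.
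\end{enumerate}
\end{lemma}

\begin{proof}
(i) A $\Lambda$-fitting frame has $\cond F\le\Lambda^2\kappa(S)$. Its class thus satisfies $2^m\le2\log(\lambda\cond F)\le c_nL$, so $1/\eta_F\le c_nL\log^2L/\eps$. The claim follows from Lemma \ref{lem2} and the size of $Q_F$.

(ii) This is the classical nearest-point argument. It suffices to consider $u\neq0$ in $\spn S$. Let $e=F^\top u/|F^\top u|$. Choose $a=\pm F^{-1}\psi$, with $\psi\in S$, such that $e^\top a=h_S(u)/|F^\top u|$. Since $F$ is $\lambda$-fitting, $|a|\le\lambda$. Hence the ray $a+\tau e$, $\tau\ge0$, meets the sphere of radius $2\lambda$ at some $\tau\ge\lambda$. Let $p\in Q_F$ be within $\sqrt{\eta_F}$ of that point, and put $w=p-a$. Then
$$
|w|\ge\lambda,\qquad e^\top w\ge0,\qquad |w|^2-(e^\top w)^2\le\eta_F,
$$
which give $|w|-e^\top w\le\eta_F/\lambda$. By hypothesis there is $b=\pm F^{-1}\psi'$, with $\psi'\in R$, such that $|p-b|\le|w|$. Therefore
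$$
e^\top b\ge e^\top p-|w|=e^\top a-(|w|-e^\top w)\ge e^\top a-\eta_F/\lambda .
$$
Multiply by $|F^\top u|$ and use $|F^\top u|\le\lambda h_S(u)$.
\end{proof}

\subsection{Repeated selection}

The next lemma is the key property of $P$: the total loss does not depend on how many times the rule is applied.

\begin{lemma}\label{lem4}\em
Let $S^0,\dots,S^K$ be compact subsets of a compact set $S^\star$, with $P(S^k)\subset S^{k+1}$ for $k<K$. Then
$$
h_{S^0}\le h_{P(S^K)}+\frac\eps2\,h_{S^\star}.
$$
\end{lemma}

\begin{proof}
We may assume $\spn S^0\neq\{0\}$. We divide the indices into consecutive {\em epochs}, the first of which starts at $0$. When an epoch starts at $k$, choose a $\lambda$-fitting frame $F$ for $S^k$. The epoch continues through $j=k,k+1,\dots$ as long as $\spn S^j=\spn S^k$ and $F$ is $\Lambda$-fitting for $S^j$. The next epoch starts at the first index where this fails.

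{\em Step 1: loss within an epoch.} For every $j$ in the epoch and $p\in Q_F$, the rule gives $d_{F,p}(P(S^j))=d_{F,p}(S^j)$. Since $P(S^{j})\subset S^{j+1}$, these numbers do not increase during the epoch. By Lemma \ref{lem3}(ii),
\begin{equation}
\label{epoch}
h_{P(S^j)}\ge(1-\eta_F)h_{S^k}
\end{equation}
for all $j$ in the epoch. In particular the spans are nested, and at most $n$ different spans occur. Summing \eqref{epoch} over the epochs yields
\begin{equation}
\label{tele}
h_{S^0}\le h_{P(S^K)}+\sum_{\rm epochs}\eta_F\,h_{S^k},
\end{equation}
where $k$ and $F$ are the first index and the frame of each epoch.

{\em Step 2: growth between epochs.} Consider consecutive epochs with the same span, first indices $k,k'$ and frames $F,F'$. By \eqref{epoch}, for all $u$ in the span,
$$
h_{S^{k'}}(u)\ge\tfrac12h_{S^k}(u)\ge|F^\top u|/(2\lambda).
$$
As $\Lambda\ge2\lambda$ and $F$ is not $\Lambda$-fitting for $S^{k'}$, some $u$ satisfies $h_{S^{k'}}(u)>\Lambda|F^\top u|$. Moreover, $|F'^\top u|\ge h_{S^{k'}}(u)/\lambda$ for all $u$. Thus all singular values of $F^{-1}F'$ are at least $1/(2\lambda^2)$, and one exceeds $\Lambda/\lambda$. It follows that
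$$
\frac{\det F'}{\det F}\ge\frac{\Lambda}{\lambda(2\lambda^2)^{q-1}}\ge2^q .
$$
So, while the span stays the same, $\delta_F:=(\det F)^{1/q}$ at least doubles from one epoch to the next.

{\em Step 3: summation.} Fix $u\in\rea^n$, a span $V$ and a class $m$, and let $u_V$ be the orthogonal projection of $u$ on $V$. For an epoch with span $V$ and a frame of class $m$,
$$
2^{-2^m}\delta_F|u_V|\le h_{S^k}(u)\le2^{2^m}\delta_F|u_V|,
$$
because the singular values of $F$ lie between $\delta_F/\cond F$ and $\delta_F\cond F$. Number these epochs backwards by $l=0,1,2,\dots$, and call $h_l$ the corresponding values $h_{S^k}(u)$. Step 2 gives $h_l\le2^{2^{m+1}-l}h_0$, and every $h_l$ is at most $h_{S^\star}(u)$. Hence
$$
\sum_l h_l\le(2^{m+1}+2)\,h_{S^\star}(u)\le3\cdot2^m\,h_{S^\star}(u).
$$
Summing over $m$ and over at most $n$ spans, and using \eqref{eta}, the sum in \eqref{tele} is at most $\frac{3\eps}{10}\cdot\frac{\pi^2}{6}\,h_{S^\star}(u)\le\frac\eps2h_{S^\star}(u)$.
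\end{proof}

\section{Design of the Distributed FCT Observer}
\label{sec4}

\subsection{The observer of the $i$-th agent}

All agents run the same algorithm. Each stores a list of samples, initially empty. The {\em events} of an agent are the instants at which it receives or broadcasts. It may add any other instants, finitely many in each bounded interval. At time $t$, agent $i$ proceeds as follows.
\begin{enumerate}[{\bf S1.}]
\item It pools its stored list, the lists received at time $t$, and its own samples from the interval $[t^-,t]$. Here $t^-$ is its last event before $t$, or $0$ if there is none.
\item It applies $P$ to the set of pooled regressors, and keeps one sample for each selected regressor, chosen without regard to the values. Call the result $(\psi_1,z_1),\dots,(\psi_s,z_s)$.
\item If $t$ is an event, this list replaces the stored one. If the agent broadcasts at $t$, this list is the message.
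\item It estimates $c^\top x(t)$ by
\begin{equation}
\label{est}
\hat x_i(t,c):=\sum_k\alpha_kz_k,\qquad
\alpha\in\arg\min\Big\{\sum_k|\alpha_k|:\ \sum_k\alpha_k\psi_k=\Phi^\top(t)c\Big\},
\end{equation}
and by zero if this linear program is infeasible.
\end{enumerate}
The state estimate $\hat x_i(t)$ is obtained by letting $c$ run over the coordinate vectors. With sampled outputs, every sampling instant can be made an event, and then the list is all the data an agent stores. With continuous outputs, it also buffers its own output since its last event.

\begin{proposition}\label{pro1}\em
Consider the system \eqref{sys} under Assumption \ref{ass1}, and the observer {\bf S1}--{\bf S4} with $\eps\in(0,1]$. The following hold for every agent $i$, time $t$, initial state and noise bounded by $\nu$.
\begin{enumerate}[(i)]
\item For every $c$ with $\gamma_i^\star(t,c)<\infty$,
\begin{equation}
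\label{main}
|\hat x_i(t,c)-c^\top x(t)|\le(1+\eps)\,\nu\,\gamma_i^\star(t,c).
\end{equation}
\item If $S_i(t)$ spans $\rea^n$ and $\nu=0$, then $\hat x_i(t')=x(t')$ for all $t'\ge t$. If $S_i(t)$ does not span $\rea^n$, no observer determines $x(t)$ at agent $i$ for all initial states.
\item The list computed in {\bf S2} has at most
\begin{equation}
\label{size}
c_n\Big(\frac{L\log^2L}{\eps}\Big)^{(n-1)/2},\qquad L=2+\log\kappa(S_i(t)),
\end{equation}
samples, each consisting of $n+1$ numbers.
\end{enumerate}
In view of Lemma \ref{lem1}, objectives {\bf O1} and {\bf O2} are achieved.
\end{proposition}

\begin{proof}
Let $S^\star=S_i(t)$, let $S$ be the set of regressors pooled by agent $i$ at time $t$, and let $R=P(S)$. Take $\psi\in S^\star$. It is the regressor of a sample of some agent $j$, from which a time-ordered, possibly empty, sequence of messages leads to agent $i$ by time $t$.

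Start at the first pooling in which $j$ includes this sample, counting only events and the computation of $i$ at time $t$. Follow the events of $j$ up to the first message of the sequence, then the events of its recipient from the reception up to the next message, and so on, ending with the computation of $i$ at time $t$. The pooled regressor sets $S^0,\dots,S^K=S$ met in this way are compact subsets of $S^\star$, with $\psi\in S^0$ and $P(S^k)\subset S^{k+1}$. Lemma \ref{lem4} gives
$$
|u^\top\psi|\le h_R(u)+\tfrac\eps2h_{S^\star}(u),\qquad\forall u .
$$
Maximizing over $\psi\in S^\star$, and using $(1-\eps/2)(1+\eps)\ge1$, we obtain
\begin{equation}
\label{kernel}
h_R\le h_S\le h_{S^\star}\le(1+\eps)h_R .
\end{equation}

Let $g=\Phi^\top(t)c$. By \eqref{kernel}, $\gamma_R(g)\le(1+\eps)\gamma_i^\star(t,c)$. If the latter is finite, linear programming duality shows that \eqref{est} is feasible, with optimal value $\gamma_R(g)$. Samples are never altered, so they satisfy \eqref{lre}, and
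$$
|\hat x_i(t,c)-g^\top\theta|=\Big|\sum_k\alpha_k(z_k-\psi_k^\top\theta)\Big|\le\nu\,\gamma_R(g).
$$
This proves (i). The first part of (ii) follows because $S_i(t)$ increases with $t$. The second follows from Lemma \ref{lem1} and the invertibility of $\Phi(t)$. Finally, \eqref{kernel} implies $\spn S=\spn S^\star$ and $\kappa(S)\le2\kappa(S^\star)$, so (iii) follows from Lemma \ref{lem3}(i).
\end{proof}

\subsection{LTI systems on fixed and switching graphs}

We now specialize to the systems considered in \cite{ONB}, without assuming stability.

\begin{proposition}\label{pro2}\em
In Proposition \ref{pro1}, let $A$ and the $C_i$ be constant and ${\cal M}_i=[0,\infty)$.
\begin{enumerate}[(i)]
\item Suppose the graph is fixed, every agent broadcasts in each closed interval of length $T_b$, and each broadcast reaches the out-neighbors within a time $T_d$. Let ${\cal N}_i$ consist of $i$ and the agents with a directed path to $i$. Let $D_i$ be their largest distance to $i$, and $t_i^c:=D_i(T_b+T_d)$. Then FCT at agent $i$ is possible if and only if the sensors in ${\cal N}_i$ are jointly observable. In that case, for all $t>t_i^c$, the estimate is exact if $\nu=0$. If $\nu>0$, its worst-case error is at most $1+\eps$ times that of any central processor that knows the outputs of ${\cal N}_i$ on $[0,t-t_i^c]$.
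\item Suppose that all the sensors are jointly observable and that, for each $k\ge0$, the messages sent and received within $[kT,(k+1)T]$ form a strongly connected graph. If $\nu=0$, all agents are exact for $t\ge NT$.
\end{enumerate}
\end{proposition}

\begin{proof}
For any $t_0>0$, the rows of $C_je^{At'}$ with $t'\in[0,t_0]$ span the row space of the observability matrix of $(C_j,A)$. In case (i), all samples taken in ${\cal N}_i$ up to time $t-t^c_i$ are available to $i$ at time $t$, and no sample from outside ${\cal N}_i$ ever is. In case (ii), consider a sample taken in $[0,T]$. In each later interval it becomes available to at least one more agent, until it is available to all. Both claims now follow from Proposition \ref{pro1} and Lemma \ref{lem1}.
\end{proof}

A Hamiltonian walk ending at $i$ implies that ${\cal N}_i$ contains every agent. Thus (i) covers both objectives of \cite{ONB}, and $t_i^c$ does not depend on the plant. For fixed graphs the solvability condition itself is not new, as it is the rank condition of \cite{GEetal}.

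\section{Discussion and Extensions}
\label{sec5}

\subsection{Discussion}

\begin{enumerate}[{\bf D1.}]
\item For {\bf O1} alone it is enough to keep any basis of the pooled regressors, that is, at most $n$ samples. This gives no control of the gain. Keeping an arbitrary $\eps$-kernel at each event only guarantees a factor $(1+\eps)^K$ after $K$ events.

\item The number $\kappa(S)$ is the largest norm of a regressor, times the largest value of $\gamma_S(g)$ over unit vectors $g\in\spn S$. So the message size is polylogarithmic in the normalized optimal gain for $\theta$. The agents need no prior bound on $\kappa$, and \eqref{size} involves only its current value.
\end{enumerate}

\subsection{Lower bounds on the message size}

Call an observer a {\em forwarding observer of size $s$} if it has the following properties.
\begin{itemize}
\item A message contains at most $s$ unaltered values, each measured or received by the sender, and arbitrary side information.
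\item The choice of these values and the side information are deterministic functions of the regressors, the instants and the pattern of messages in the causal past of the sender. They do not depend on measured values, on identifiers, or on the rest of the network.
\item An estimate is any function of the agent's own samples and the messages it has received.
\end{itemize}
We say that it has {\em factor $G$} if it satisfies \eqref{main}, with $G$ in place of $1+\eps$, on every network. Our observer is of this type, except that its size varies with $\kappa$.

\begin{proposition}\label{pro3}\em
Let $A=0$.
\begin{enumerate}[(i)]
\item For $n\ge2$ and $\eps\in(0,1]$, a forwarding observer with factor $1+\eps$ has size at least $c_n\eps^{-(n-1)/2}$. This holds even on networks where $\kappa(S_i(t))\le3$ for all $i$ and $t$.
\item For $n\ge3$ and any finite $s$ and $G$, there is no forwarding observer of size $s$ and factor $G$, even on networks that are trees.
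\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that an agent without sensors receives a single message. Let $S$ be its set of available regressors, and $R$ the set of regressors of the values in the message. We claim that factor $G$ implies
\begin{equation}
\label{nec}
h_S\le G\,h_R .
\end{equation}
Fix $u$ and let $\nu=h_R(u)$. For $\theta=\pm u$, take the noise $-\psi^\top\theta$ on the forwarded samples and zero on the others. The message is the same for both signs. Hence, for any $c\in S$, one of the two errors in $c^\top x$ is at least $|c^\top u|$. Since $\gamma_S(c)\le1$, this gives $|c^\top u|\le G\nu$, which is \eqref{nec}.

For (i), let $S$ be a maximal set of unit vectors with $|\psi^\top\psi'|\le1/(1+2\eps)$ for distinct $\psi,\psi'\in S$. By maximality, the caps of angular radius $\arccos(1/(1+2\eps))=O(\sqrt\eps)$ around the points of $S\cup(-S)$ cover the sphere. So $S$ has at least $c_n\eps^{-(n-1)/2}$ elements, and $\kappa(S)\le3$. Give each $\psi\in S$ to one agent as a single sample. Let the messages of these agents reach a relay simultaneously, and let the relay send one message to a last agent. If the relay omits $\psi$, then $u=\psi$ violates \eqref{nec} with $G=1+\eps$.

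Part (ii) is proved in the Appendix.
\end{proof}

Part (ii) is qualitative. We do not know whether the dependence on $\kappa$ in \eqref{size} has the optimal order, or whether other classes of observers can do better.

\subsection{Robustness properties}

Process disturbances can be handled by restarting the observer, which also keeps the regressors bounded for unstable systems. Fix $T>0$. At each $t_k=kT$, start a new copy that takes $t_k$ as its initial time. Use its estimate on $[t_k+T,t_k+2T)$ and then discard it. A message now carries two lists, labelled by $k$. Let $\Phi(t,t')$ be the state transition matrix.

\begin{proposition}\label{pro4}\em
Let $\dot x=A(t)x+d(t)$. Assume that $\|\Phi(t,t')\|_\infty\le M$ for $0\le t-t'\le2T$, and that $\|C_j(t)\|_\infty\le\bar c$ for all $j$ and $t$. Let $t\ge T$, and suppose that for the copy in use $\gamma_i^\star(t,c)\le\Gamma$ for all coordinate vectors $c$. If the entries of the noise and of $d$ are bounded by $\nu$ and $\bar d$ during the last $2T$ time units, then
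$$
|\hat x_i(t)-x(t)|_\infty\le(1+\eps)\,\Gamma\,(\nu+2TM\bar c\,\bar d)+2TM\bar d .
$$
\end{proposition}

\begin{proof}
For $t'\in[t_k,t]$, the vector $x(t')-\Phi(t',t_k)x(t_k)$ has entries bounded by $2TM\bar d$. Hence the samples of the copy satisfy \eqref{lre} with $\theta=x(t_k)$ and noise bound $\nu+2TM\bar c\,\bar d$. Apply \eqref{main} and the triangle inequality.
\end{proof}

Under these hypotheses, the estimate is exact again at most $2T$ after the perturbations vanish. No optimality is claimed with respect to $d$.

\subsection{Further extensions}

\begin{enumerate}[{\bf E1.}]
\item An input known to all agents is handled, as in \cite{ONB}, by subtracting the forced response from the outputs and adding it to the estimates.
\item Sensors with different, known, relative accuracies are handled by scaling their samples.
\item The proofs of \eqref{main} and \eqref{size} use only \eqref{lre}, so they also apply to discrete-time systems.
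\end{enumerate}

\section{An Example}
\label{sec6}

The following example can be solved by hand. Let $n=2$, $A=0$, $N=N_0+2$ with $N_0\ge5$, and
$$
C_1=\dots=C_{N_0}=\begin{bmatrix}N_0^{-1/2}&0\end{bmatrix},\qquad
C_{N-1}=\begin{bmatrix}1&0\end{bmatrix},\qquad
C_{N}=\begin{bmatrix}0&1\end{bmatrix}.
$$
The graph is the path $1\to2\to\dots\to N$, with the timing of Proposition \ref{pro2}(i). We compare the worst-case errors in the first component of the state at agent $N$.

The observer of \cite{ONB} orders the agents along the path and estimates this component from $y^{(1)}$ alone. By Lemma \ref{lem1}, its worst-case error is at least $\nu\sqrt{N_0}$. Pooling all the data with equal weights does not remove the problem. If every noise equals $\nu$, the centralized least-squares estimate has the error $\nu(\sqrt{N_0}+1)/2$.

For our observer there are only three distinct regressors, so no list has more than three samples. For $t>t_N^c$, inequality \eqref{kernel} and $N_0^{-1/2}<1/2$ force agent $N$ to keep both $C_{N-1}^\top$ and $C_N^\top$. Its error in each component is then at most $\nu$, which is optimal. The same holds if every agent transmits only to agent $N$, a graph that has no Hamiltonian walk.

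\appendix

We prove Proposition \ref{pro3}(ii). Points of the plane are written $(\xi,\zeta)$. The {\em height} of such a point above the line $\zeta=a\xi+b$ is $\zeta-a\xi-b$. We need an auxiliary fact.

\begin{lemma}\label{lem5}\em
Let each of $Z_1,\dots,Z_K\subset\rea^2$ meet every closed disc of radius $D$. Let $J$ be a closed interval with length $|J|\in(0,1]$, and let $\tau,r_1,\dots,r_K>0$. For all large $X$ there is a line with slope in $J$ such that, for every $k$, some point of $Z_k$ has abscissa in $[Xr_k,2Xr_k]$ and height in $[-\tau,\tau]$.
\end{lemma}

\begin{proof}
Enlarging $D$, we may replace the $Z_k$ by countable subsets, so that all sets below are measurable. Put $D'=(1+\max_{a\in J}|a|)D+\tau$. Say that a line {\em hits} a point if the height of the point is in $[-\tau,\tau]$.

Fix $k$, a point $o$, and a closed interval $J'\subset J$ of length $\iota>0$. From $o$, follow the line whose slope is the midpoint of $J'$ to the right, for a horizontal distance $D+2D'/\iota$. Pick a point of $Z_k$ within $D$ of the end point. Its horizontal distance from $o$ is in $[2D'/\iota,4D'/\iota]$, and its height above that line is at most $D'-\tau$ in absolute value. So the slopes of the lines through $o$ that hit it form a subinterval of $J'$ of length at least $\tau\iota/(2D')$. If $J'$ is cut into $m=\lceil4D'/\tau\rceil$ equal parts, one part consists entirely of such slopes.

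Apply this to $J$, then to each remaining part, and so on for $l$ rounds, where $(1-1/m)^l\le1/(2K)$. Except for a fraction $1/(2K)$ of the slopes in $J$, the line through $o$ hits a point of $Z_k$ that lies to the right of $o$ by at most $4D'm^l/|J|$. This distance does not depend on $o$. Let $X$ be so large that every $Xr_k$ exceeds it.

Now consider the lines with $(a,b)\in J\times[0,Y]$, where $Y>|J|X\max_kr_k$. The map $(a,b)\mapsto(a,b+aXr_k)$ preserves area, and its second coordinate ranges over an interval of length less than $2Y$. Take $o=(Xr_k,b+aXr_k)$. By Fubini's theorem, the lines that fail for the index $k$ have area less than $|J|Y/K$. Hence some line fails for no $k$.
\end{proof}

Suppose now that a forwarding observer of size $s$ and factor $G$ exists. Padding the regressors with zeros, we may assume $n=3$.

{\em Step 1: selection rules on trees.} A {\em tree} is either a leaf, labelled with a point $(\xi,\zeta)$, or a finite ordered tuple of trees. It defines a network with one agent per vertex. A leaf takes one sample at time $0$, with regressor $(1,\xi,\zeta)^\top$. A vertex whose subtree has depth $k$ sends one message to its parent at time $k+1$, with delay $1/2$. The root sends its message to one additional agent.

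The selection made at a vertex depends only on its subtree. So the observer assigns to each tree $\calt$ a set $\rho(\calt)$ of {\em retained} leaves, namely those whose values the root forwards, with these properties.
\begin{enumerate}[(a)]
\item The set $\rho(\calt)$ has at most $s$ elements.
\item If $\calt=(\calt_1,\dots,\calt_K)$, then $\rho(\calt)\subset\bigcup_k\rho(\calt_k)$.
\item If the retained leaves have heights in $[-w,w]$ above some line, then all leaves have heights in $[-Gw,Gw]$.
\end{enumerate}
Property (c) is \eqref{nec} with $u=(-b,-a,1)^\top$. We show that no rule $\rho$ satisfies (a)--(c).

{\em Step 2: a recurrent rule.} We use the classical minimal set argument of topological dynamics \cite{FUR}. The rules satisfying (a)--(c) form a closed subset of a product of finite sets, with one factor for each tree, and hence a compact space. Write $\calt+g$ for the tree whose labels are translated by $g\in\rea^2$, identifying its leaves with those of $\calt$. The translations act on this space by the homeomorphisms $\rho\mapsto\rho(\,\cdot+g)$. By Zorn's lemma there is a minimal nonempty closed invariant subset ${\cal R}$. From now on we fix $\rho\in{\cal R}$.

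Given $\calt$, the set $\{\rho'\in{\cal R}:\rho'(\calt)=\rho(\calt)\}$ is nonempty and open in ${\cal R}$. Its translates cover ${\cal R}$ by minimality, and finitely many of them do by compactness. Applying this to the rules $\rho(\,\cdot+g)$, we find a finite set $E\subset\rea^2$ such that, for every $g$, some $e\in E$ satisfies $\rho(\calt+g+e)=\rho(\calt)$. Call a translate of $\calt$ {\em faithful} if it has the same retained leaves as $\calt$. We have shown that the vectors giving faithful translates meet every disc of some fixed radius, which depends on $\calt$.

{\em Step 3: a generic slope and a regular width.} For $w>0$ and $H\in\rea$, let $O(w,H)$ be the set of slopes $a$ that have a {\em witness}. A witness is a tree together with a point, its {\em anchor}, such that, above the line of slope $a$ through the anchor, all retained leaves have heights in $(-w,w)$ and some leaf has height greater than $H$.

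A witness for $a$ is a witness for all nearby slopes, so $O(w,H)$ is open and its boundary is nowhere dense. By Baire's theorem, there is a slope $a_0$ that lies on the boundary of no $O(w,H)$ with $w$ and $H$ rational. Define
$$
f(w):=\sup\{H:\ a_0\in O(w,H)\}.
$$
This function is nondecreasing. Trees with a single leaf give $f(w)\ge w$, and (c) gives $f(w)\le Gw$. A monotone function is differentiable almost everywhere, so we can fix $w>0$, $\sigma\in(0,w)$ and $B\ge1$ such that
\begin{equation}
\label{lip}
|f(w')-f(w)|\le B|w'-w|\qquad\text{whenever }|w'-w|\le\sigma .
\end{equation}

{\em Step 4: merging $s+1$ witnesses.} Let $K=s+1$, and for $k=1,\dots,K$ put
$$
r_k:=(14B)^{-k},\qquad d_k:=\sigma r_k^2 .
$$
By \eqref{lip}, $a_0\in O(w-d_k,\,f(w)-2Bd_k)$. Fix a witness $\calt_k$ for each $k$. Let $\iota\in(0,1/2]$ be so small that these remain witnesses for all slopes within $2\iota$ of $a_0$. Their faithful translates, with translated anchors, are witnesses for the same slopes. Let $Z_k$ be the set of anchors of the faithful translates of $\calt_k$.

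By Step 2, Lemma \ref{lem5} applies with $J=[a_0-\iota,a_0+\iota]$, $\tau=d_K$ and some $X\ge\sigma/\iota$. It gives a line $\zeta=a\xi+b$ and faithful translates $\calt_1',\dots,\calt_K'$ whose anchors have abscissas in $[Xr_k,2Xr_k]$ and heights in $[-d_K,d_K]$. Form the tree $\calt=(\calt'_1,\dots,\calt'_K)$. By (a), there is an index $j$ such that $\rho(\calt)$ contains no leaf of $\calt'_j$.

Put $\beta=7B\sigma r_j\le\sigma$, and measure heights above the tilted line $\zeta=(a-\beta/X)\xi+b$. Its slope is within $2\iota$ of $a_0$. The height of the $k$-th anchor now lies in $[\beta r_k-d_K,\,2\beta r_k+d_K]$. Moreover,
$$
2\beta r_k=14B\sigma r_jr_k\le
\begin{cases}
d_k,&k<j,\\
d_j,&k>j.
\end{cases}
$$
By (b), each retained leaf of $\calt$ is a retained leaf of some $\calt_k'$ with $k\ne j$. The absolute value of its height is therefore less than
$$
w-d_k+2\beta r_k+d_K\le w+2d_j .
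$$
On the other hand, $\beta r_j=7Bd_j$, so some leaf of $\calt_j'$ has height greater than
$$
f(w)-2Bd_j+7Bd_j-d_K\ge f(w)+4Bd_j .
$$
Thus $O(w+2d_j,\,f(w)+4Bd_j)$ contains a slope within $2\iota$ of $a_0$.

{\em Step 5: contradiction.} Let $\iota\to0$ along a sequence. Some index $j$ occurs infinitely often, so $a_0$ is in the closure of $O(w+2d_j,\,f(w)+4Bd_j)$. Choose rational numbers
$$
w'\in(w+2d_j,\,w+3d_j),\qquad H'\in(f(w)+3Bd_j,\,f(w)+4Bd_j).
$$
Then $a_0$ is in the closure of the larger set $O(w',H')$. It is not on the boundary, so it belongs to this set. Hence
$$
f(w')\ge H'>f(w)+3Bd_j>f(w)+B(w'-w).
$$
Since $3d_j\le\sigma$, this contradicts \eqref{lip} and completes the proof. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{ONB} R. Ortega, E. Nu\~no and A. Bobtsov, ``Distributed observers for LTI systems with finite convergence time: A parameter-estimation-based approach,'' {\it IEEE Trans. Automatic Control}, vol. 66, pp. 4967--4974, 2021.

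\bibitem{MITSUN} A. Mitra and S. Sundaram, ``Distributed observers for LTI systems,'' {\it IEEE Trans. Automatic Control}, vol. 63, 2018.

\bibitem{PARMAR} S. Park and N. C. Martins, ``Design of distributed LTI observers for state omniscience,'' {\it IEEE Trans. Automatic Control}, vol. 62, 2017.

\bibitem{PEBO} R. Ortega, A. Bobtsov, A. Pyrkin and S. Aranovskiy, ``A parameter estimation approach to state observation of nonlinear systems,'' {\it Systems \& Control Letters}, vol. 85, 2015.

\bibitem{GPEBO} R. Ortega, A. Bobtsov, N. Nikolaev, J. Schiffer and D. Dochain, ``Generalized parameter estimation-based observers: Application to power systems and chemical-biological reactors,'' {\it Automatica}, vol. 129, 2021.

\bibitem{GEetal} P. Ge, P. Li, B. Chen and F. Teng, ``Fixed-time convergent distributed observer design of linear systems: A kernel-based approach,'' arXiv:2110.12263.

\bibitem{MITetal} A. Mitra, J. A. Richards, S. Bagchi and S. Sundaram, ``Finite-time distributed state estimation over time-varying graphs: Exploiting the age-of-information,'' arXiv:1810.06151.

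\bibitem{SILetal} H. Silm, R. Ushirobira, D. Efimov, J.-P. Richard and W. Michiels, ``A note on distributed finite-time observers,'' {\it IEEE Trans. Automatic Control}, vol. 64, 2019.

\bibitem{LIetal} M. Li, A. Polyakov, S. Wang and G. Zheng, ``Homogeneous distributed observers for quasilinear systems,'' arXiv:2407.05763.

\bibitem{MATetal} A. S. Matveev, M. Almodarresi, R. Ortega, A. Pyrkin and S. Xie, ``Diffusion-based distributed parameter estimation through directed graphs with switching topology: Application of dynamic regressor extension and mixing,'' {\it IEEE Trans. Automatic Control}, vol. 67, pp. 4256--4263, 2022.

\bibitem{PERetal} I. Perez-Salesa, R. Aldana-L\'opez and C. Sag\"u\'es, ``A note on optimal distributed state estimation for linear time-varying systems,'' arXiv:2510.18712.

\bibitem{AHV} P. K. Agarwal, S. Har-Peled and K. R. Varadarajan, ``Approximating extent measures of points,'' {\it J. ACM}, vol. 51, 2004.

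\bibitem{DUD} R. M. Dudley, ``Metric entropy of some classes of sets with differentiable boundaries,'' {\it J. Approximation Theory}, vol. 10, 1974.

\bibitem{BROIVA} E. M. Bronshteyn and L. D. Ivanov, ``The approximation of convex sets by polyhedra,'' {\it Siberian Math. J.}, vol. 16, 1975.

\bibitem{CHA} T. M. Chan, ``Faster core-set constructions and data-stream algorithms in fixed dimensions,'' {\it Computational Geometry}, vol. 35, 2006.

\bibitem{MERGE} P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei and K. Yi, ``Mergeable summaries,'' {\it Proc. ACM Symp. Principles of Database Systems}, 2012.

\bibitem{NOTBUL} G. Notarstefano and F. Bullo, ``Distributed abstract optimization via constraints consensus: Theory and applications,'' {\it IEEE Trans. Automatic Control}, vol. 56, 2011.

\bibitem{MILTEM} M. Milanese and R. Tempo, ``Optimal algorithms theory for robust estimation and prediction,'' {\it IEEE Trans. Automatic Control}, vol. 30, 1985.

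\bibitem{JOH} F. John, ``Extremum problems with inequalities as subsidiary conditions,'' in {\it Studies and Essays Presented to R. Courant}, Interscience, 1948.

\bibitem{BAB} L. Babai, ``On Lov\'asz' lattice reduction and the nearest lattice point problem,'' {\it Combinatorica}, vol. 6, 1986.

\bibitem{FUR} H. Furstenberg, {\it Recurrence in Ergodic Theory and Combinatorial Number Theory}, Princeton University Press, 1981.

\end{thebibliography}

\end{document}
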